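\documentclass[runningheads]{llncs}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\loss}{\mathrm{loss}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand\theequation{\arabic{section}.\arabic{equation}}

\begin{document}

\title{A Universal Chord Theorem for Graph Undersampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Chord Theorem for Undersampling}
\institute{}
\maketitle

\begin{abstract}
We study undersampling of simple undirected graphs: a fraction~\(\theta\) of the~\(n\) vertices is retained, and each retained vertex should keep a fraction~\(\theta\) of its neighbours, up to an additive loss. The loss is known to be bounded when~\(1/\theta\) is an integer. We prove that for every other fixed~\(\theta \in (0,1)\) the worst case loss is of order exactly~\(\sqrt{n}.\) This answers a question of Falgas-Ravry, Markstr\"om and Verstra\"ete in the negative. More generally, let~\(\Theta \subset (0,1)\) be a compact set of permitted rates. If~\(1\) is a sum of elements of~\(\Theta,\) with repetitions allowed, then every graph can be undersampled at some permitted rate with loss at most~\(2.\) Otherwise, for all large~\(n,\) there is a single graph on~\(n\) vertices whose loss is of order~\(\sqrt{n}\) at every permitted rate.

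\vspace{0.1in} \noindent \textbf{Key words:} Data Undersampling, Neighbourhood Domination, Relatively Full Subgraphs, Discrepancy, Universal Chord Theorem.

\vspace{0.1in} \noindent \textbf{AMS 2000 Subject Classification:} Primary: 05C35, 05D40; Secondary: 05C69, 11K38.
\end{abstract}

\setcounter{equation}{0}
\section{Introduction} \label{intro}
Undersampling reduces a dataset to a prescribed fraction of its size, and a good sample should leave each data point with its share of neighbours. Ganesan~\cite{ganesan} modelled this by~\(\theta-\)neighbourhood dominating sets, which contain a fraction~\(\theta\) of every neighbourhood in a graph. Under a condition on the degrees, he obtained such sets with at most~\((\theta+\epsilon)n\) of the~\(n\) vertices. Some excess is unavoidable. For~\(\theta=1/2,\) closed neighbourhoods and minimum degree~\(\delta,\) the worst case excess is of order~\(n/\sqrt{\delta},\) by results of F\"uredi and Mubayi~\cite{furedi} and Matou\v{s}ek~\cite{matousek}.

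The discarded points are no longer part of the data, and so it is natural to impose the requirement only on the retained points. For directed graphs this is a problem of Alon~\cite{alon_split}. Steiner~\cite{steiner} showed that the additive loss in the out-degree is unbounded, and it is now known to be of square root order at every fixed rate~\cite{chen,sqroot}.

Undirected graphs behave differently. Falgas-Ravry, Markstr\"om and Verstra\"ete~\cite{fmv} call a subgraph \emph{relatively~\(\theta-\)full} if each of its vertices keeps at least a fraction~\(\theta\) of its degree. They proved that if~\(1/\theta\) is an integer, then every graph has such a subgraph on~\(\theta n+O(1)\) vertices. They observed that cycles rule this out for~\(\theta>1/2,\) and asked whether it holds for every~\(\theta \leq 1/2\) (Problem~\(4\) in~\cite{fmv}).

In this paper, we show that it fails for every~\(\theta \in (0,1)\) that is not the reciprocal of an integer. It fails even if we permit an error of~\(c(\theta)\sqrt{n}\) both in the sample size and in each degree, and the order~\(\sqrt{n}\) is best possible. We also determine the compact sets of rates on which one graph can fail in this way throughout: they are the sets in which no finite sum equals one.

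The same arithmetic conditions govern the horizontal chords of continuous functions on~\([0,1]\) with equal endpoint values. L\'evy's universal chord theorem~\cite{levy} says that a chord of length~\(\theta\) is guaranteed exactly when~\(1/\theta\) is an integer, and Hopf~\cite{hopf} described the sets of missing lengths through their closure under addition. Our theorem is a graph analogue of these results, although the proof does not use them.

The paper is organized as follows. Section~\ref{sec_rate} contains the main result and the proofs of the upper bounds. In Section~\ref{sec_obs}, we turn the arithmetic condition into an inequality for a finite positive definite matrix. In Section~\ref{sec_graph}, we realize this matrix inside a simple graph, deduce the lower bound and interpret it for data undersampling. Section~\ref{sec_conc} concludes with open questions.

\setcounter{equation}{0}
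\section{Undersampling at a Prescribed Rate} \label{sec_rate}
Let~\(G\) be a simple graph on~\(n\) vertices. For a vertex~\(v\) and a set~\(S\) of vertices, let~\(d(v)\) be the degree of~\(v\) and let~\(d_S(v)\) be the number of its neighbours in~\(S.\) We write~\(\#S\) for the cardinality of~\(S,\) and set~\(a^{\pm} := \max(\pm a,0)\) and~\([m] := \{1,\ldots,m\}.\)

\begin{definition}
For~\(0<\theta<1,\) the losses of the set~\(S\) and of the graph~\(G\) at rate~\(\theta\) are
\[\loss_\theta(S) := \max_{v \in S}\left(\theta d(v)-d_S(v)\right)^+ \quad\text{and}\quad \loss_\theta(G) := \min_{\#S = \lfloor \theta n\rfloor} \loss_\theta(S).\]
The empty set has loss zero.
\end{definition}

We have the following result.
\begin{theorem}\label{thm_main} Let~\(\Theta \subset (0,1)\) be a nonempty compact set.\\
\((a)\) There is an absolute constant~\(C\) such that~\(\loss_\theta(G) \leq C\sqrt{n}\) for every~\(\theta \in (0,1)\) and every graph~\(G\) on~\(n\) vertices.\\
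\((b)\) If~\(\theta_1+\cdots+\theta_r=1\) for some~\(\theta_1,\ldots,\theta_r \in \Theta,\) not necessarily distinct, then every graph~\(G\) satisfies~\(\min_i \loss_{\theta_i}(G) \leq 2.\)\\
\((c)\) If there is no such sum, then there are constants~\(c,n_0>0,\) depending only on~\(\Theta,\) with the following property. For each~\(n \geq n_0\) there is a graph on~\(n\) vertices in which
\begin{equation}\label{main_low}
\loss_\theta(S) \geq c\sqrt{n} \quad\text{whenever } \theta \in \Theta \text{ and } |\#S-\theta n| \leq c\sqrt{n}.
\end{equation}
\end{theorem}
Taking~\(\Theta=\{\theta\},\) we see that the worst case loss is at most~\(2\) if~\(1/\theta\) is an integer and is of order~\(\sqrt{n}\) otherwise. The vertex set of a relatively~\(\theta-\)full subgraph has loss zero, so~(\ref{main_low}) answers the question in~\cite{fmv}.

The new part of the theorem is~\((c).\) Part~\((a)\) is a standard consequence of Spencer's theorem. Part~\((b)\) is a variant of Theorems~\(7\) and~\(8\) of~\cite{fmv}, and its proof uses an extremal partition as in~\cite{lovasz,fmv}.

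We collect the external results that we need in a lemma. For a real random variable~\(X\) and~\(\lambda>0,\) let~\({\cal Q}(X,\lambda) := \sup_a \mathbb{P}(a \leq X \leq a+\lambda).\)
\begin{lemma}\label{lem_tools} The following hold, with~\(C\) an absolute constant.\\
\((a)\) For any~\((n+1) \times n\) matrix~\(T\) with entries in~\([0,1]\) and any~\(p \in [0,1]^n,\) there is an~\(x \in \{0,1\}^n\) with~\(\|T(x-p)\|_\infty \leq C\sqrt{n}.\)\\
\((b)\) Let~\(X=(X_1,\ldots,X_r),\) where the~\(X_i\) are independent and take finitely many values in the unit ball of a Euclidean space. Let~\(\Psi\) be a seminorm on the product space that is at most~\(\Lambda\) times the Euclidean norm. Then for~\(t>0,\)
\[\mathbb{P}\left(\left|\Psi(X)-\sqrt{\mathbb{E}\Psi(X)^2}\right| \geq t+8\Lambda\right) \leq 4\exp\left(-\frac{t^2}{16\Lambda^2}\right).\]
\((c)\) Independent real random variables~\(X_1,\ldots,X_r\) satisfy
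\[{\cal Q}\Big(\sum_j X_j,\lambda\Big)^2 \cdot \sum_j \left(1-{\cal Q}(X_j,\lambda)\right) \leq C.\]
\((d)\) For every~\(\zeta>0\) there is an integer~\(d_0\) such that, for every~\(q,\) some~\(d_0-\)regular multigraph on~\(q^2\) vertices has its transition matrix within~\(\zeta,\) in operator norm, of the matrix with all entries~\(q^{-2}.\)
\end{lemma}
Part~\((a)\) combines~\cite{spencer} and~\cite{lsv}. Part~\((b)\) follows from Talagrand's convex distance inequality~\cite{talagrand}, which gives the stated bound for a deviation of~\(t\) from the median. Integrating that bound shows that the median is within~\(8\Lambda\) of the root mean square. Part~\((c)\) is the Kolmogorov--Rogozin inequality~\cite{esseen}. For~\((d),\) take a power of the Margulis expander (Section~\(8\) of~\cite{hlw}).

\medskip
\emph{Proof of Theorem~\ref{thm_main}\((a)\)}: Let~\(\mathsf{G}\) be the adjacency matrix of~\(G.\) If~\(x\) is the indicator vector of~\(S\) and~\(y = x-\theta\mathbf{1},\) then
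\begin{equation}\label{field}
(\mathsf{G}y)_v = d_S(v)-\theta d(v).
\end{equation}
Apply Lemma~\ref{lem_tools}\((a)\) with~\(p=\theta\mathbf{1}\) to~\(\mathsf{G}\) with a row of ones appended. Then add or remove at most~\(C\sqrt{n}+1\) vertices to get a set of size~\(\lfloor \theta n \rfloor.\)~\(\qed\)

\medskip
\emph{Proof of Theorem~\ref{thm_main}\((b)\)}: Fix integers~\(n_i \in \{\lfloor \theta_i n\rfloor, \lceil \theta_i n\rceil\}\) with sum~\(n.\) Among the vertex partitions~\((S_1,\ldots,S_r)\) with~\(\#S_i=n_i,\) choose one maximizing~\(\sum_i y_i^T\mathsf{G}y_i,\) where~\(y_i := \mathbf{1}_{S_i}-\theta_i\mathbf{1}.\) The vectors~\(F_i := \mathsf{G}y_i\) sum to zero.

Suppose each~\(S_i\) contains a vertex~\(v_i\) with~\(F_i(v_i)<-1.\) Then~\(F_{\pi(i)}(v_i)>0\) for some index~\(\pi(i) \neq i.\) Take a cycle~\(I\) of the map~\(\pi\) and move~\(v_i\) to~\(S_{\pi(i)}\) for each~\(i \in I.\) The part sizes are unchanged, and the maximized quantity increases by at least
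\[2\sum_{i \in I}\left(F_{\pi(i)}(v_i)-F_i(v_i)-1\right)>0,\]
a contradiction. So~\(\loss_{\theta_i}(S_i) \leq 1\) for some~\(i.\) Removing at most one vertex from~\(S_i\) completes the proof.~\(\qed\)

\setcounter{equation}{0}
\section{A Finite Obstruction} \label{sec_obs}
Henceforth~\(\Theta\) satisfies the hypothesis of Theorem~\ref{thm_main}\((c),\) and~\(\theta_0 := \min \Theta.\) The hypothesis is used only through the following result.

\begin{theorem}\label{thm_obs} There are an integer~\(m,\) a vector~\(w_0 \in \mathbb{R}^m\) and a symmetric positive definite~\(m \times m\) matrix~\(Q_0,\) whose inverse has nonnegative entries, such that
\begin{equation}\label{obs}
w_0^Ty + \sum_{j=1}^{m} x_j\,(Q_0y)_j^- \geq 1
\end{equation}
for all~\(\theta \in \Theta\) and~\(x \in \{0,1\}^m,\) where~\(y := x-\theta\mathbf{1}.\)
\end{theorem}

To see the idea, suppose that~\(\frac{1}{r+1}<\theta<\frac{1}{r}\) and~\(m=r+1.\) Allow~\(x_j=1\) only when~\(y_1+\cdots+y_{j-1} \leq 0.\) Then at most one coordinate of~\(x\) equals one, and so~\(\sum_j y_j<0.\) For general~\(\Theta\) we use all threshold rules of this kind. We then encode the rules in a symmetric matrix by giving them rapidly decreasing weights, a device familiar from local search~\cite{sy}.

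\medskip
\emph{Proof of Theorem~\ref{thm_obs}}: List all finitely supported sequences of nonnegative rationals as~\(c^{(1)},c^{(2)},\ldots,\) inserting zero sequences so that~\(c^{(j)}\) is supported in~\([j-1].\) On~\(\Theta \times \{0,1\}^{\mathbb{N}},\) define~\(y_j := x_j-\theta\) and~\(F_j := \sum_{i<j}c^{(j)}_iy_i.\) The set
\[{\cal X} := \{(\theta,x) : x_jF_j \leq 0 \text{ for all } j\}\]
is compact and metrizable. Let~\({\cal M}\) be the set of probability measures on~\({\cal X}\) under which every~\(y_j\) has mean zero. We first show that~\({\cal M}\) is empty.

If not, then~\({\cal M}\) is weakly compact and convex, and so has an extreme point~\(\mu.\) As in~\cite{douglas}, the functions~\(1,y_1,y_2,\ldots\) span a dense subspace of~\(L^1(\mu).\) Indeed, otherwise some nonzero~\(g\) with~\(|g| \leq 1\) is orthogonal to all of them, and~\(\mu\) is the midpoint of the measures~\((1\pm g)\mu \in {\cal M}.\) Thus the span of the~\(y_j\) is dense in the space~\(L^1_0\) of functions with mean zero.

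Let~\({\cal C}\) be the closure of~\(\{F_j\}_{j \geq 1}\) in~\(L^1(\mu).\) This is a convex cone containing every~\(y_j,\) and we claim that~\({\cal C}=L^1_0.\) Fix~\(F \in \{F_j\}\) and a rational~\(\gamma>0.\) Set~\(G_0 := F\) and
\[G_{i+1} := G_i+\gamma y_{j(i)}, \quad\text{where } j(i) \text{ is chosen so that } F_{j(i)}=G_i.\]
At points of~\({\cal X}\) with~\(G_i>0\) we have~\(x_{j(i)}=0,\) and so~\(G_{i+1} \leq G_i-\gamma\theta_0.\) At all other points~\(G_{i+1} \leq \gamma.\) Since~\(F\) is bounded, we get~\(G_i \leq \gamma\) everywhere for large~\(i.\) Since~\(G_i\) has mean zero, this gives~\(\|G_i\|_1 \leq 2\gamma.\) But~\(G_i-F \in {\cal C}\) and~\(\gamma\) is arbitrary, so~\(-F \in {\cal C}.\) Hence~\({\cal C}\) is a closed linear subspace, which proves the claim.

Let~\(E\) be a Borel set with~\(\mu(E)>0\) and let~\(\tau>0.\) By the claim, some~\(F_j\) is within~\(\tau\mu(E)\) of~\(\mu(E)-\mathbf{1}_E\) in~\(L^1(\mu).\) Since~\(F_j \leq 0\) wherever~\(x_j=1,\)
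\begin{equation}\label{inside}
\mu\left(\{x_j=1\} \setminus E\right) \leq \tau.
\end{equation}
Also~\(\mu(x_j=1)=\bar{\theta} := \int \theta\, d\mu.\) Letting~\(\tau \to 0\) shows that every set of positive measure has measure at least~\(\bar{\theta}.\) Therefore~\(\mu\) is supported on finitely many points.

Now let~\(E\) be one of these points and take~\(\tau<\bar{\theta}.\) The set in~(\ref{inside}) must be null, and so~\(\mu(E)=\bar{\theta}.\) If~\(\theta_1,\ldots,\theta_r\) are the first coordinates of the support points, we obtain~\(\bar{\theta}=\bar{\theta}(\theta_1+\cdots+\theta_r).\) This contradicts the hypothesis on~\(\Theta,\) and so~\({\cal M}\) is empty.

By weak compactness, there is an~\(m\) such that no probability measure on~\({\cal X}\) gives mean zero to~\(y=(y_1,\ldots,y_m).\) So the origin lies outside the convex hull of the compact set~\(y({\cal X}),\) and some~\(w_0\) satisfies~\(w_0^Ty \geq 2\) on~\({\cal X}.\) Any~\((\theta,x) \in \Theta \times \{0,1\}^m\) with~\(x_jF_j \leq 0\) for all~\(j \leq m\) extends by zeros to a point of~\({\cal X}.\) By compactness again, there is a~\(\xi>0\) such that, on~\(\Theta \times \{0,1\}^m,\)
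\begin{equation}\label{violate}
w_0^Ty \leq 1 \quad\Longrightarrow\quad x_j=1 \text{ and } F_j \geq \xi \text{ for some } j \leq m.
\end{equation}

For a small~\(a>0,\) define~\(Q_0\) by
\[(Q_0)_{jj} := a^{3j} \quad\text{and}\quad (Q_0)_{ij}=(Q_0)_{ji} := -a^{3j-1}c^{(j)}_i \text{ for } i<j.\]
Then~\(Q_0=D(I-T)D,\) where~\(D\) is diagonal with entries~\(a^{3j/2}\) and~\(T\) has nonnegative entries of size~\(O(\sqrt{a}).\) For small~\(a,\) the matrix~\(Q_0\) is therefore positive definite, and~\(Q_0^{-1}=D^{-1}\left(\sum_{i \geq 0}T^i\right)D^{-1}\) has nonnegative entries. Moreover~\((Q_0y)_j=-a^{3j-1}(F_j+O(a)).\) For small~\(a,\) the index in~(\ref{violate}) thus has~\((Q_0y)_j \leq -a^{3m}\xi/2.\) Since~\(w_0^Ty\) is bounded, multiplying~\(Q_0\) by a large constant gives~(\ref{obs}).~\(\qed\)

\setcounter{equation}{0}
\section{Graphs with Large Loss} \label{sec_graph}
One vertex changes a degree by at most one, so a loss of order~\(\sqrt{n}\) requires the inequality~(\ref{obs}) to be amplified. Our graph consists of a small set~\(A,\) holding many copies of the~\(m\) coordinates, and a large set~\(B.\) The choice of the sample inside~\(A\) perturbs the degrees in~\(B\) by about~\(\sqrt{n}.\) We arrange that the sample inside~\(B\) must nearly cancel this perturbation. The cancellation in turn changes the degrees in each copy by about~\(\sqrt{n}\) times~\(Q_0y,\) up to a constant factor. The term~\(w_0^Ty\) appears as a loss shared by all vertices of~\(B.\)

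\subsection*{Choice of Parameters}
From now on~\(C\) denotes a constant, possibly changing from line to line, that depends only on~\(\theta_0,m,Q_0\) and~\(w_0.\) Let~\(\alpha \in (0,1/2)\) be small in terms of these quantities, and set
\[h := \lceil \alpha^{-6}\rceil,\quad M := mh,\quad \eta := \frac{\theta_0\alpha^2}{16},\quad C_1 := 2m\|Q_0\|,\quad \kappa_0 := \frac{8C_1h}{\theta_0\alpha}.\]
Let~\(Q\) be the block diagonal matrix formed by~\(h\) copies of~\(Q_0,\) and let~\(w \in \mathbb{R}^M\) consist of~\(h\) copies of~\(w_0.\) Put~\(K := Q^{-1}\) and let~\(\bar{K}\) be the sum of its entries, all of which are nonnegative. Choose a power of two~\(L \geq 2\) such that~\(\rho := 1/L\) satisfies~\(\rho\kappa_0\bar{K} \leq \eta/2.\) Choose a negative power of two~\(\delta \leq \alpha^2\rho(1-\rho)/128,\) and take~\(d_0\) from Lemma~\ref{lem_tools}\((d)\) with~\(\zeta=\theta_0/(16M).\)

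After all these constants are fixed, we take a sufficiently small power of two~\(\epsilon \leq \rho,\) and then any sufficiently large power of two~\(q.\) Set
\[s := \epsilon q,\qquad k := \delta sq,\qquad \sigma^2 := \rho(1-\rho)k,\qquad \kappa := \kappa_0\sigma.\]

\subsection*{Functions on a Finite Plane}
Let~\(\Omega := \mathbb{F}_q^2.\) For functions on~\(\Omega,\) the symbols~\(\ip{\cdot}{\cdot}\) and~\(\|\cdot\|\) refer to~\(L^2\) of the uniform probability measure. Fix~\(s\) parallel classes of lines, and let~\(V_i\) be the space of mean zero functions that are constant on each line of the~\(i^{th}\) class. Nonparallel lines meet in exactly one point, so the spaces~\(V_i\) are orthogonal. Let~\(P\) be the orthogonal projection onto their sum.

Set~\(p(\omega,\omega') := q-s\) if~\(\omega \neq \omega'\) lie on a common line of one of these classes, and~\(p(\omega,\omega') := -s\) otherwise. The projection onto~\(V_i\) averages over a line and subtracts the mean. Summing over~\(i,\) we get for every function~\(\phi\) that
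\begin{equation}\label{kernel}
\frac{1}{q^2}\sum_{\omega'}p(\omega,\omega')\phi(\omega') = (P\phi)(\omega)-\epsilon\phi(\omega).
\end{equation}

\begin{lemma}\label{lem_pat} There are functions~\(\beta_u : \Omega \to \{0,1\},\) \(u \in [k],\) such that each~\(g_u := \beta_u-\rho\) lies in the range of~\(P,\) and such that for every~\(z \in [-1,1]^k\) the function~\(f_z := \sum_u z_ug_u\) satisfies
\begin{equation}\label{spread}
\|f_z\| \leq 2\sigma, \qquad \|f_z\mathbf{1}_E\| \leq 3\alpha\sigma \;\text{ whenever } \#E \leq \alpha^4q^2,
\end{equation}
and
\begin{equation}\label{ortho}
\sum_u \left|\ip{g_u}{f_z}-\rho(1-\rho)z_u\right| \leq 6\alpha\sigma^2.
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem_pat}}: Assign~\(\delta q\) of the indices~\(u\) to each parallel class, and split each class into groups of~\(L\) lines. Independently for each~\(u\) and each group in its class, choose one line of the group uniformly at random. Let~\(\beta_u\) be the indicator of the union of the lines chosen for~\(u.\) Then~\(g_u \in V_i\) if~\(u\) is assigned to class~\(i.\)

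The values of~\(g_u\) on the lines of one group form a vector in the unit ball of the zero sum subspace of~\(\mathbb{R}^L.\) Let~\(X\) be the collection of all these independent vectors, and fix~\(z \in \{0,\pm1\}^k.\) The map~\(X \mapsto f_z\) is linear. By the orthogonality of the~\(V_i\) and the Cauchy--Schwarz inequality on each line, its norm is at most~\(\sqrt{\delta q/q}=\sqrt{\delta}.\) So Lemma~\ref{lem_tools}\((b)\) applies with~\(\Lambda=\sqrt{\delta}\) to
\[\Psi_1 := \|f_z\| \quad\text{and}\quad \Psi_2 := \max_{\#E \leq \alpha^4q^2}\|f_z\mathbf{1}_E\|.\]

For fixed~\(\omega,\) the values~\(\beta_u(\omega)\) are independent Bernoulli variables with mean~\(\rho.\) Hence~\(\mathbb{E}\Psi_1^2=\rho(1-\rho)z^Tz \leq \sigma^2\) and~\(\mathbb{E}f_z(\omega)^4 \leq 3\sigma^4+\sigma^2 \leq 4\sigma^4.\) The latter bound and Cauchy--Schwarz give~\(\mathbb{E}\Psi_2^2 \leq 2\alpha^2\sigma^2.\) For large~\(q,\) each~\(\Psi_i\) is within~\(\alpha\sigma\) of its root mean square, except with probability at most
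\[4\exp\left(-\frac{\alpha^2\sigma^2}{64\delta}\right) \leq 4e^{-2k}.\]
We fix an outcome in which there is no exception for any of the~\(3^k\) vectors~\(z.\)

This gives~(\ref{spread}) for these~\(z,\) and hence on~\([-1,1]^k\) by convexity. It also gives~\(\left|\|f_z\|^2-\rho(1-\rho)z^Tz\right| \leq 3\alpha\sigma^2\) on~\(\{0,\pm1\}^k.\) For~\(z,z' \in \{\pm1\}^k,\) we apply this to~\((z\pm z')/2\) and get
\[\left|\ip{f_{z'}}{f_{z}}-\rho(1-\rho)z^Tz'\right| \leq 6\alpha\sigma^2.\]
Maximizing over~\(z'\) and using convexity in~\(z\) proves~(\ref{ortho}).~\(\qed\)

\subsection*{A Weighted Graph}
Place the multigraph of Lemma~\ref{lem_tools}\((d)\) on~\(\Omega.\) Let~\(B_1,\ldots,B_L\) be disjoint copies of the set of its walks with~\(M-1\) steps, and put
\[B := B_1 \cup \cdots \cup B_L, \qquad N := \#B = Ld_0^{M-1}q^2, \qquad A := [M] \times [k].\]
For~\(v \in B,\) let~\(\omega_1(v),\ldots,\omega_M(v)\) be the points of the walk. If~\(v\) is uniform in some~\(B_l,\) then each~\(\omega_j(v)\) is uniform in~\(\Omega.\)

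We define symmetric matrices~\(H\) and~\(\Delta,\) indexed by~\(A \cup B,\) as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
\text{Pair of indices} & H & \Delta\\ \hline
\text{both in } A & \rho & 0\\
(j,u) \in A,\ v \in B & \ \beta_u(\omega_j(v))\ & \frac{\alpha\sigma}{hk}\,w_j\\
v,v' \text{ in the same } B_l & 1 & 0\\
v,v' \text{ in different parts of } B\ \ & 0 & \ \frac{\kappa}{N}\sum_{j,j'}K_{jj'}\,p(\omega_j(v),\omega_{j'}(v'))
\end{array}
\]
Let~\(W := H+\Delta-\rho J,\) where~\(J\) is the all ones matrix. The matrix~\(H+\Delta\) will describe the \emph{non-edges} of our graph, so positive coordinates of~\(Wy\) will correspond to losses.

\begin{lemma}\label{lem_core} There are no~\(\theta \in \Theta\) and~\(x \in \{0,1\}^{A \cup B}\) such that~\(y := x-\theta\mathbf{1}\) satisfies
\begin{equation}\label{hyp}
\Big|\sum_{v \in B}y_v\Big| \leq \eta N \quad\text{and}\quad \sum_{v \in A \cup B}x_v(Wy)_v^+ \leq \eta N\sigma.
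\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem_core}}: Suppose that~(\ref{hyp}) holds, and write~\(\mathbb{E}_B\) for the average over~\(v \in B.\) Then~\(\theta' := \mathbb{E}_Bx_v \geq \theta_0/2.\) Let~\(Y_j(\omega)\) be the average of~\(y_v\) over the vertices~\(v \in B\) with~\(\omega_j(v)=\omega,\) and define
\[f_j := \sum_u y_{(j,u)}g_u,\qquad Z_j := \kappa PY_j,\qquad R := f+KZ,\qquad \psi := \frac{1}{hk}\sum_{j,u}w_jy_{(j,u)}.\]
Here~\(f,Y,Z,R\) are~\(M-\)tuples of functions on~\(\Omega.\) The matrices~\(K\) and~\(Q\) act on the index~\(j,\) the projection~\(P\) acts on each component, and inner products of tuples are summed over~\(j.\) Each~\(R_j\) lies in the range of~\(P\) and so has mean zero. Also~\(|\psi| \leq C.\)

\smallskip
\emph{Step 1: The coordinates of~\(Wy\) on~\(B.\)} For~\(v \in B_l\) put
\[\Phi_v := \sum_jR_j(\omega_j(v))+\mu_l+\alpha\sigma\psi, \quad\text{where } \mu_l := \sum_{v' \in B_l}x_{v'}-\rho\sum_{v' \in B}x_{v'}.\]
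Let~\(Y^l\) be defined like~\(Y,\) with averages taken over~\(B_l\) only. By~(\ref{kernel}),
\[(Wy)_v-\Phi_v = -\kappa\sum_j\left(\epsilon KY+\rho K(P-\epsilon I)Y^l\right)_j(\omega_j(v)).\]
The second term accounts for the vanishing of~\(\Delta\) inside~\(B_l.\) The functions~\(Y_j\) and~\(Y^l_j\) are bounded by one, and~\(\|P-\epsilon I\| \leq 1.\) So the average of~\(|(Wy)_v-\Phi_v|\) over~\(B_l\) is at most~\((\epsilon+\rho)\kappa\bar{K} \leq \eta\sigma.\) With~(\ref{hyp}), this gives
\begin{equation}\label{phi_plus}
\mathbb{E}_B\,x_v\Phi_v^+ \leq 2\eta\sigma.
\end{equation}

\emph{Step 2: A two sided bound.} Since the~\(R_j\) have mean zero and lie in the range of~\(P,\) and since~\(\sum_l\mu_l=0,\) we have
\[\mathbb{E}_B\,x_v\Phi_v = \frac{1}{\kappa}\ip{Z}{R}+\frac{1}{N}\sum_l\mu_l^2+\theta'\alpha\sigma\psi.\]
By the positive definiteness of~\(K\) and~(\ref{spread}),
\[\ip{Z}{R} = \ip{Z}{KZ}+\ip{Z}{f} \geq \tfrac12\ip{Z}{KZ}-\tfrac12\ip{f}{Qf} \geq \tfrac12\ip{Z}{KZ}-C_1h\sigma^2.\]
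The choice of~\(\kappa\) and~(\ref{phi_plus}) now give
\begin{equation}\label{energy}
\frac{\ip{Z}{KZ}}{2\kappa}+\theta'\alpha\sigma\psi-\frac{\theta_0\alpha\sigma}{8} \;\leq\; \mathbb{E}_B\,x_v\Phi_v \;\leq\; 2\eta\sigma \;\leq\; \frac{\theta_0\alpha\sigma}{8}.
\end{equation}
Thus~\(\theta'\psi \leq \theta_0/4\) and~\(\ip{Z}{KZ} \leq C\kappa\alpha\sigma \leq Ch\sigma^2.\) Consequently
\begin{equation}\label{psi_half}
\psi \leq \tfrac12 \quad\text{and}\quad \|R\| \leq C\sqrt{h}\,\sigma.
\end{equation}
Writing~\(|\Phi_v|=2\Phi_v^+-\Phi_v,\) we also get from~(\ref{phi_plus}) and~(\ref{energy}) that
\begin{equation}\label{phi_abs}
\mathbb{E}_B\,x_v|\Phi_v| \leq C\alpha\sigma.
\end{equation}

\emph{Step 3: Most~\(R_j\) are nearly constant on most of~\(\Omega.\)} By~(\ref{phi_abs}) and Markov's inequality, there is a~\(\lambda=C\alpha\sigma\) such that at least~\(\theta_0N/4\) vertices of~\(B\) have~\(|\Phi_v| \leq \lambda.\) Choose a part~\(B_l\) in which the proportion of such vertices is at least~\(\theta_0/4.\) Let~\(X := \Phi_v\) for a uniform~\(v \in B_l.\) Let~\(X'\) be given by the same formula, with the points~\(\omega_j(v)\) replaced by independent uniform points of~\(\Omega.\)

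For a uniform walk and complex functions with~\(|\phi_j| \leq 1,\) we have
\[\Big|\mathbb{E}\prod_j\phi_j(\omega_j)-\prod_j\mathbb{E}\phi_j(\omega_j)\Big| \leq M\zeta = \frac{\theta_0}{16}.\]
This follows by replacing the transition matrices, one at a time, by the averaging matrix. So the characteristic functions of~\(X\) and~\(X'\) differ by at most~\(\theta_0/16\) everywhere. The function~\(t \mapsto e^{-t^2/2\lambda^2}\) is the Fourier transform of a probability measure, and therefore
\[4{\cal Q}(X',\lambda) \geq \mathbb{E}e^{-X'^2/2\lambda^2} \geq \mathbb{E}e^{-X^2/2\lambda^2}-\frac{\theta_0}{16} \geq \frac{\theta_0}{4\sqrt{e}}-\frac{\theta_0}{16} \geq \frac{\theta_0}{16}.\]
For the first inequality, split the line into intervals of length~\(\lambda\) and use~\(2\sum_{i \geq 0}e^{-i^2/2} \leq 4.\)

By Lemma~\ref{lem_tools}\((c),\) there are reals~\(c_j\) such that the sets~\(E_j := \{|R_j-c_j|>\lambda\}\) satisfy~\(\sum_j\#E_j \leq Cq^2.\) Call~\(j\) \emph{good} if~\(\#E_j \leq \alpha^4q^2.\) At most~\(C\alpha^{-4}\) indices are not good.

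\smallskip
\emph{Step 4: The functions~\(g_u\) barely detect~\(R.\)} If~\(j\) is good, then~\(|R_j| \geq |c_j|-\lambda\) on at least half of~\(\Omega,\) and so~\(|c_j| \leq \lambda+2\|R_j\|.\) Let~\(z \in [-1,1]^k.\) The function~\(f_z\) of Lemma~\ref{lem_pat} has mean zero. Splitting~\(\Omega\) into~\(E_j\) and its complement and using~(\ref{spread}), we get
\[\ip{f_z}{R_j} = \ip{f_z}{R_j-c_j} \leq 2\sigma\lambda+3\alpha\sigma(\lambda+3\|R_j\|).\]
For the other indices we use~\(\ip{f_z}{R_j} \leq 2\sigma\|R_j\|.\) We maximize over~\(z\) separately for each~\(j\) and sum. By Cauchy--Schwarz,~(\ref{psi_half}) and~\(\sqrt{h} \geq \alpha^{-3},\)
\begin{equation}\label{r_small}
\sum_{j,u}|\ip{g_u}{R_j}| \leq 5M\sigma\lambda+9\alpha\sigma\sqrt{M}\|R\|+C\alpha^{-2}\sigma\|R\| \leq C\alpha h\sigma^2.
\end{equation}

\emph{Step 5: The coordinates of~\(Wy\) on~\(A.\)} Since~\(g_u\) lies in the range of~\(P,\)
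\[(Wy)_{(j,u)} = \frac{N}{\kappa}\ip{g_u}{Z_j}+\frac{\alpha\sigma w_j}{hk}\sum_{v \in B}y_v.\]
Using both bounds in~(\ref{hyp}), we get
\begin{equation}\label{z_plus}
\sum_{j,u}x_{(j,u)}\ip{g_u}{Z_j}^+ \leq C\kappa\eta\sigma \leq C\alpha h\sigma^2.
\end{equation}
Let~\(y^u := (y_{(j,u)})_{j \in [M]}.\) We have~\(Z=QR-Qf,\) and the absolute column sums of~\(Q\) are at most~\(C.\) So~(\ref{r_small}) and~(\ref{ortho}) imply that
\[\sum_{j,u}\left|\ip{g_u}{Z_j}+\rho(1-\rho)(Qy^u)_j\right| \leq C\alpha h\sigma^2.\]
Combining this with~(\ref{z_plus}) and recalling that~\(\sigma^2=\rho(1-\rho)k,\) we obtain
\[\frac{1}{hk}\sum_{j,u}x_{(j,u)}(Qy^u)_j^- \leq C\alpha.\]

Each~\(y^u\) consists of~\(h\) blocks of length~\(m.\) Averaging~(\ref{obs}) over all~\(hk\) blocks gives~\(\psi+C\alpha \geq 1.\) The constant~\(C\) does not depend on~\(\alpha,\) so for small~\(\alpha\) this contradicts~(\ref{psi_half}).~\(\qed\)

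\medskip
\emph{Proof of Theorem~\ref{thm_main}\((c)\)}: We round the weighted graph to a simple graph and then adjust the number of vertices. The constants in~\(O(\cdot)\) below do not depend on~\(\epsilon\) or~\(q,\) and~\(q\) is large in terms of~\(\epsilon.\) Both~\(N\) and~\(n_q := \#(A \cup B)\) are of order~\(q^2,\) the set~\(A\) has size~\(O(\epsilon q^2),\) and~\(\sigma\) and~\(\kappa\) are of order~\(\epsilon^{1/2}q.\)

Put~\(b := \epsilon^{5/4}\) and~\(T := bJ+(1-2b)(H+\Delta).\) Since~\(K\) has nonnegative entries, the entries of~\(\Delta\) on~\(B \times B\) lie between
\[-\frac{\kappa s\bar{K}}{N}=-O(\epsilon^{3/2}) \quad\text{and}\quad \frac{\kappa q\bar{K}}{N}=O(\epsilon^{1/2}).\]
Its entries on~\(A \times B\) tend to zero as~\(q \to \infty.\) So all entries of~\(T\) lie in~\([0,1].\) Let~\(G_q\) be the random graph on~\(A \cup B\) in which distinct vertices~\(v,v'\) are joined independently with probability~\(1-T_{vv'}.\) Write its adjacency matrix as~\(\mathsf{G}=J-T+\Xi.\)

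The rounding error~\(\Xi\) is small because~\(H\) takes only the values~\(0\) and~\(1\) outside~\(A \times A.\) There, each edge indicator has variance at most~\(b+|\Delta_{vv'}|.\) The average of~\(|p(\omega,\cdot)|\) is at most~\(2s,\) so the average of~\(|\Delta|\) over~\(B \times B\) is at most~\(2\kappa s\bar{K}/N=O(\epsilon^{3/2}).\) The sum of all the variances is therefore
\[V = O\left(bq^4+(\#A)^2\right) = O(\epsilon^{5/4}q^4).\]
Apply Bernstein's inequality to~\(z^T\Xi z'\) and take a union bound over the~\(4^{n_q}\) pairs of sign vectors. The diagonal contributes at most~\(n_q,\) and so there is an outcome with
\begin{equation}\label{noise}
\max_{\|y\|_\infty \leq 1}\sum_v|(\Xi y)_v| = O\left(\sqrt{n_qV}+n_q\right) = O(\epsilon^{5/8}q^3).
\end{equation}
We fix this outcome and claim that, for every~\(\theta \in \Theta,\)
\begin{equation}\label{claim}
\loss_\theta(S)>\epsilon q \quad\text{whenever } |\#S-\theta n_q| \leq \epsilon q.
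\end{equation}

Suppose that~\(S\) violates~(\ref{claim}). Let~\(x\) be its indicator vector and~\(y := x-\theta\mathbf{1}.\) We have
\[\mathsf{G}y = \left(1-b-(1-2b)\rho\right)Jy-(1-2b)Wy+\Xi y.\]
By~(\ref{field}), each~\(v \in S\) thus satisfies~\((Wy)_v^+ \leq 4\epsilon q+2|(\Xi y)_v|.\) Hence
\[\sum_vx_v(Wy)_v^+ = O(\epsilon^{5/8}q^3) \quad\text{and}\quad \Big|\sum_{v \in B}y_v\Big| \leq \epsilon q+\#A = O(\epsilon q^2).\]
Since~\(N\sigma\) is of order~\(\epsilon^{1/2}q^3,\) both bounds in~(\ref{hyp}) hold once~\(\epsilon\) is small. This contradicts Lemma~\ref{lem_core} and proves~(\ref{claim}).

Now fix~\(\epsilon,\) so that~\(n_q\) is a constant multiple of~\(q^2.\) Given a large~\(n,\) choose~\(q\) with~\(n_q \leq n<4n_q.\) Add to~\(G_q\) an independent set~\(U\) of~\(n-n_q\) vertices, each joined to all vertices of~\(G_q.\) Put~\(t := \epsilon q/3,\) which is of order~\(\sqrt{n}.\) Suppose that in the new graph~\(|\#S-\theta n| \leq t\) and~\(\loss_\theta(S) \leq t\) for some~\(\theta \in \Theta,\) and let
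\[a := \#(S \setminus U)-\theta n_q \quad\text{and}\quad a' := \#(S \cap U)-\theta\#U,\]
so that~\(|a+a'| \leq t.\) If~\(S\) meets~\(U,\) then the loss at a vertex of~\(S \cap U\) shows that~\(a \geq -t.\) If not, then~\(a' \leq 0\) and again~\(a \geq -t.\)

Remove~\(\lfloor a^+\rfloor\) vertices from~\(S \setminus U.\) The remaining set has size within~\(t\) of~\(\theta n_q,\) and its loss in~\(G_q\) is at most~\((t+a'+a^+)^+ \leq 3t=\epsilon q.\) This contradicts~(\ref{claim}) and proves~(\ref{main_low}).~\(\qed\)

\subsection*{Data Undersampling}
Suppose that a majority class has~\(n\) data points, and call two points neighbours if their distance is below a given threshold. Every graph arises in this way, from a metric whose nonzero values are~\(1\) and~\(2.\) To balance the data against a minority class of size~\(\theta n,\) we retain~\(\theta n\) of the majority points.

If the imbalance ratio~\(1/\theta\) is an integer, then some sample leaves every retained point at most two neighbours short of its share, whatever the metric. If the ratio is, say,~\(5/2,\) then for some datasets every sample has a point that is short by order~\(\sqrt{n}.\)

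Theorem~\ref{thm_main} also tells us when flexibility in the rate helps. Neither~\(0.3\) nor~\(0.4\) guarantees a bounded loss, but every dataset has loss at most two at one of these rates, because~\(0.3+0.3+0.4=1.\) On the other hand, there are datasets whose loss is of order~\(\sqrt{n}\) at every rate in the interval~\([0.34,0.49].\)

\setcounter{equation}{0}
\section{Conclusion} \label{sec_conc}
We have determined the order of the worst case loss in undersampling a simple graph, at every fixed rate and for every compact set of rates in~\((0,1).\) The loss is at most two if some sum of permitted rates equals one, and is of order~\(\sqrt{n}\) otherwise.

Our graphs are dense, and the construction does not make them regular. We do not know whether regular graphs can have unbounded loss at a fixed rate~\(\theta<1/2.\) The proof also gives no useful value for the constant~\(c,\) and it would be interesting to find how the best constant behaves as~\(\theta\) approaches the reciprocal of an integer.

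\end{document}
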